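# The limits of two-world sequential ignorability for path-specific effects

Claude

*Autonomous unpublished manuscript*

**Abstract.** When a treatment acts through several ordered mediators, investigators want to know how much of its effect passes through each. With $K$ mediators there are $(K+1)!$ sequential decompositions. Chan, Imai, Yam and Zhang (2016) estimate one of them, for $K=2$, under a two-world form of sequential ignorability. We determine how far this assumption reaches. For finite-valued variables, with a randomized treatment, positivity and a nondegenerate outcome, it identifies exactly $2(K+1)$ of the $2^{K+1}$ nested counterfactual means and exactly two decompositions. We obtain sharp bounds on the other means, in closed form when $K=2$ and, in general, from a linear program of size polynomial in that of the observed table. An explicit recursion gives bounds that are sharp up to a factor with no dependence on the number of later mediators. A missing mean stays unidentified even if cross-world independence is granted for every other treatment assignment, and we find its sharp bounds in that model too. For continuous mediators and an outcome with a fixed bounded range, all the missing means can simultaneously take arbitrary values inside that range.

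## 1. Introduction

Many treatments act through a chain of intermediate variables, and a mediation analysis must then divide the total effect among several pathways. The usual approach changes the treatment input of one variable at a time and records the changes in the mean outcome (VanderWeele and Vansteelandt, 2014; Daniel et al., 2015; Steen et al., 2017). With $K$ ordered mediators and an outcome, the inputs can be changed in $(K+1)!$ orders. Different orders can give different answers, so it is natural to report several of them or to average over them.

Chan, Imai, Yam and Zhang (2016), henceforth CIYZ, show that their calibration weights estimate one such decomposition when $K=2$. They note that other definitions are possible and give practical reasons for their choice. In this article, we show that their assumption forces this choice, up to exchanging the treatment labels. Each of its cross-world statements relates earlier variables under one treatment value to later variables under a single, possibly different, value. We call it *two-world sequential ignorability*. For finite-valued variables, under randomization, positivity and nondegeneracy, it identifies a nested mean if and only if the treatment input switches at most once along the causal order. We then determine what it implies about every other nested mean.

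Earlier work has concentrated on the models on either side of this one. When cross-world independence is assumed for all assignments of treatment inputs, every mean considered here is identified (Avin, Shpitser and Pearl, 2005; Shpitser and Tchetgen Tchetgen, 2016). Zhou (2022) gives efficient estimators in that model, and Kawato (2025) extends the weighting approach of CIYZ to it. Our results show that this extension is impossible under the original assumption.

Without cross-world independence, even the natural direct effect is only bounded. The closest precedent for our work is the bound of Robins and Richardson (2010) for one binary mediator, extended by Miles et al. (2017). Gabriel, Sachs and Sjölander (2023) treat two binary mediators under unmeasured confounding. Bounds are also available when a mediator must take two different values at once, a so-called recanting witness (see Miles et al., 2017, and arXiv:2612.15458). The means in our theorems have no recanting witness.

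Our strategy starts from Bernstein's observation that pairwise independence does not imply joint independence. To obtain bounds at an arbitrary observed law, we combine it with Fréchet's inequalities and with flows on the tree of mediator histories. The main construction alters the potential variables only on parts of that tree which neither treatment arm would visit.

Section 2 derives the bounds. Section 3 considers stronger assumptions and continuous mediators. Section 4 gives three illustrations, and Section 5 concludes.

## 2. The Proposed Bounds

We first express the assumption as a system of linear equations. We then treat two mediators, followed by the general case.

### 2.1. The framework

Let $T\in\{0,1\}$ be the treatment and $V_1,\dots,V_K$ the mediators in causal order. Put $n=K+1$ and write $V_n=Y$ for the outcome. Until Section 3.2, all variables take finitely many values and each mediator takes at least two. The outcome is real, with extreme values $y_-$ and $y_+$. Integrals in $y$ run over $[y_-,y_+]$.

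Everything is conditional on a value of the pretreatment covariates, which we suppress. The assumptions do not link different covariate values, so sharp unconditional bounds are averages of the conditional ones.

A *history* is a sequence $v=(v_1,\dots,v_k)$ with $0\le k\le n$. A *mediator history* has length $K$. The *response* $V_k(t,v)$ is the value of $V_k$ when the treatment is set to $t$ and the earlier mediators to $v_{<k}$. For an *assignment* $a\in\{0,1\}^n$, define
$$
V_k^a=V_k(a_k,V^a_{<k}),\qquad \theta(a)=\mathbb E(V_n^a).
$$
The two constant assignments give the *natural paths* $V^0$ and $V^1$. A *switch* of $a$ is an index $k$ with $a_k\ne a_{k+1}$. The switches divide $a$ into *runs*.

**Assumption 1.**

1. *(Consistency and randomization)* We observe $(T,V^T)$, and $T$ is independent of the collection of all responses.
2. *(Two-world sequential ignorability)* For all $k\le K$, all $t,t'$ and all mediator histories $v,v'$,
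$$
\{V_{k+1}(t',v),\dots,V_n(t',v)\}\ \perp\!\!\!\perp\ V_k(t,v')\ \mid\ T=t,\ V_{<k}=v'_{<k}.
$$
3. *(Positivity)* Every combination of a treatment value and a mediator history has positive probability.

For $K=2$, part 2 consists exactly of conditions 2 and 3 of Assumption 9 in CIYZ. Part 1 strengthens their condition 1 to joint independence, which holds in a randomized experiment. Their identification proof also uses that condition across worlds. All our non-identification statements remain true under the weaker reading.

Write $f_k^t(u\mid v)=\Pr(V_k=u\mid T=t,V_{<k}=v_{<k})$. For a history $v$ of length $k$, put
$$
P_a(v)=\prod_{j\le k}f_j^{a_j}(v_j\mid v).
$$
The constant assignments give the observed laws $P_0$ and $P_1$. Let $g(a)$ be the mean of the outcome under $P_a$. This is the generalized mediation formula targeted by sequential weighting.

**Lemma 1.** *Given parts 1 and 3 of Assumption 1, a law of the responses reproduces $P_0,P_1$ and satisfies part 2 if and only if*
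$$
\Pr\{V^t_{\le k}=z,\ V_j(t',v)=u_j\text{ for all }j>k\}
=P_t(z)\prod_{j>k}f_j^{t'}(u_j\mid v) \tag{2.1}
$$
*for all $0\le k\le K$ and all $t,t',v,z,u$.*

*Proof.* Put $R_k(t',v)=(V_j(t',v))_{j>k}$. By part 1, part 2 says that $R_k(t',v)$ is independent of $V_k^t$ given $V^t_{<k}$. Since $R_k$ is a subvector of $R_j$ for $j\le k$, the chain rule shows that $R_k(t',v)$ is independent of $V^t_{\le k}$. For $K=2$ this step is Lemma 4 of CIYZ.

Given $V^t_{<k}=v_{<k}$, the response $V_k(t,v)$ has law $f_k^t(\cdot\mid v)$ and is independent of $R_k(t,v)$. The conditioning event is independent of $R_{k-1}(t,v)$, so both facts also hold unconditionally. Thus each $R_k(t,v)$ has the product law, which proves (2.1).

Conversely, (2.1) with $k=K$, $t'=t$ and $v=z$ gives the observed law. It also makes $R_k(t',v)$ independent of $V^t_{\le k}$, which implies part 2. ∎

Call a law of the responses *compatible* if it satisfies (2.1). These equations are linear, so the values of $\theta(a)$ over compatible laws form a closed interval, its *identified set*. The interval contains $g(a)$, which is attained when all responses are independent. The data cannot distinguish compatible laws. Hence, at every sample size, any estimator has worst-case mean absolute error at least half the length of this interval.

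### 2.2. Sharp bounds with two mediators

Let $K=2$ and write $(V_1,V_2)=(W,M)$. The decomposition of CIYZ passes through the assignments $000$, $001$, $011$ and $111$. Changing the inputs of the two mediators in the other order requires
$$
\theta(101)=\mathbb E\big[Y(1,W(1),M(0,W(1)))\big].
$$
The only other assignment with two switches is $010$, which is covered by exchanging the treatment labels. We need two elementary devices.

**Lemma 2.**

1. *Any two laws $p_0,p_1$ on a finite set have a coupling that gives each point $(w,w)$ the mass $\{p_0(w)+p_1(w)-1\}_+$.*
2. *For $\alpha,\beta>0$, let $h_{\alpha,\beta}$ equal $-\beta$ on $(0,\alpha/(\alpha+\beta)]$ and $\alpha$ on the rest of $(0,1)$. Then $\int_{1-S}^1h_{\alpha,\beta}=\min\{\alpha S,\beta(1-S)\}$ for $0\le S\le1$. In particular, $h_{\alpha,\beta}$ has integral zero.*

*Proof.* At most one $w$ has $p_0(w)+p_1(w)>1$. If one does, make the events that the two coordinates differ from $w$ disjoint. Otherwise, use the supply–demand theorem (Gale, 1957): a coupling supported on a bipartite graph exists if each set has $p_0$-mass at most the $p_1$-mass of its neighbors. For the graph of unequal pairs, the only nontrivial conditions are $p_0(w)\le1-p_1(w)$. Part 2 follows by integration. ∎

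The covariance of two indicators with means $f$ and $S$ lies in $[-C^-,C^+]$, where
$$
C^+=\min\{(1-f)S,\ f(1-S)\},\qquad C^-=\min\{fS,\ (1-f)(1-S)\}.
$$
For each $(w,m,y)$ we evaluate these quantities at
$$
f=\Pr(M=m\mid T=0,W=w),\qquad S=\Pr(Y>y\mid T=1,W=w,M=m),
$$
and we write $p_t=\Pr(W=w\mid T=t)$.

**Theorem 1.** *Under Assumption 1, with $K=2$ and finite-valued variables, the identified set of $\theta(101)$ is $[g(101)-\Delta^-,\ g(101)+\Delta^+]$, where*
$$
\Delta^\pm=\sum_{w,m}\int\min\big\{p_1C^\pm,\ (1-p_0)C^\pm+(1-p_1)C^\mp\big\}\,dy. \tag{2.2}
$$

*Proof.* Replacing $Y$ by $-Y$ exchanges $C^+$ and $C^-$, so it suffices to treat the upper bound. Put
$$
I=\mathbf 1\{M(0,w)=m\},\qquad Z=(I-f)\big(\mathbf 1\{Y(1,w,m)>y\}-S\big).
$$
By Lemma 1, the two indicators have means $f$ and $S$ given $W(0)$, and also given $W(1)$. Hence
$$
\theta(101)-g(101)=\sum_{w,m}\int\mathbb E[Z;\,W(1)=w]\,dy,
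$$
and each integrand is at most $p_1C^+$. Equation (2.1) with $k=2$, $t=0$, $t'=1$ gives $\mathbb E[Z;\,W(0)=w]=0$. Therefore
$$
\mathbb E[Z;\,W(1)=w]=\mathbb E[Z;\,W(0)\ne w]-\mathbb E[Z;\,W(1)\ne w]\le(1-p_0)C^++(1-p_1)C^-.
$$
This proves that the bound is valid.

To attain it, couple $W(0)$ and $W(1)$ as in Lemma 2. Draw all the responses $M(t,w)$ and $Y(0,w,m)$ from their marginal laws, independently of each other and of this pair. Let $Y(1,w,m)$ be its quantile function evaluated at a variable $\xi_{wm}\in(0,1)$.

Given everything drawn so far, take the $\xi_{wm}$ independent, with density $\varphi/f$ if $I=1$ and $(1-\varphi)/(1-f)$ if $I=0$. To define $\varphi$, put $c=(p_0+p_1-1)_+$. When $c>0$, let $h=h_{\alpha,\beta}$ with
$$
\alpha=\min\{c(1-f),(1-p_1)f\},\qquad\beta=\min\{cf,(1-p_1)(1-f)\}.
$$
Set
$$
\varphi(\xi)=\begin{cases}
\mathbf 1\{\xi>1-f\},& W(1)=w\ne W(0),\\
f+h(\xi)/c,& W(0)=W(1)=w,\ c>0,\\
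f-h(\xi)/(1-p_1),& W(0)=w\ne W(1),\ c>0,\\
f,&\text{otherwise}.
\end{cases}
$$
In every case $0\le\varphi\le1$ and $\int\varphi=f$.

Consequently, $\xi_{wm}$ is uniform given all mediator responses other than $M(0,w)$. This verifies (2.1), except when we condition on both $W(0)=w$ and $M(0,w)$. In that case, $\varphi=f$ if $c=0$. If $c>0$, the second and third events above have probabilities $c$ and $1-p_1$, so the terms in $h$ cancel. Thus $\xi_{wm}$ is again uniform, and the law is compatible.

Given $(W(0),W(1))$, the mean of $Z$ is $\int_{1-S}^1(\varphi-f)$. If $c=0$, we obtain $\mathbb E[Z;\,W(1)=w]=p_1C^+$, which is the minimum in (2.2) because $p_1\le1-p_0$. If $c>0$, Lemma 2 gives
$$
\mathbb E[Z;\,W(1)=w]=(1-p_0)C^++\min\{cC^+,(1-p_1)C^-\},
$$
which is again that minimum. ∎

The first term in the minimum is the bound of Robins and Richardson (2010), applied within a level of $W$. The second term can improve on it only when $p_0+p_1>1$, and so at no more than one level of $W$. If all the observed conditional laws are those of fair coins, the identified set is $[0,1]$.

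### 2.3. Bounds with any number of mediators

Let $H$ be the number of cells in the table of $(V_1,\dots,V_n)$. Optimizing directly over laws of the responses, in the manner of Balke and Pearl (1997), involves a number of unknowns exponential in the number of mediator histories. Conditioning on the two natural paths removes this difficulty.

For each mediator history $v$, introduce a probability law $Q_v$ for four sequences $(z^0,z^1,u^0,u^1)$ of length $n$. Here $z^t$ represents $V^t$, and $u_j^t$ represents $V_j(t,v)$. Impose three groups of linear constraints:

- (a) If $v_{<j}=v'_{<j}$, then $Q_v$ and $Q_{v'}$ give the same law to $(z^0,z^1,u^0_{\le j},u^1_{\le j})$.
- (b) Almost surely under $Q_v$, $z^t_{<j}=v_{<j}$ implies $u_j^t=z_j^t$.
- (c) Under $Q_v$, each $(z^t_{\le k},u^{t'}_{>k})$ has the law on the right of (2.1).

**Theorem 2.** *Under Assumption 1, with finite-valued variables, the sharp bounds on $\theta(a)$ are the minimum and maximum of*
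$$
\sum_v\mathbb E_{Q_v}\big[u_n^{a_n}\,\mathbf 1\{u_j^{a_j}=v_j\text{ for all }j\le K\}\big]
$$
*subject to (a)–(c). This linear program has at most $H^5$ unknowns and polynomially many constraints in $H$.*

*Proof.* The marginals of a compatible law satisfy (a)–(c), and the objective then equals $\theta(a)$.

Conversely, given a feasible family, draw $(z^0,z^1)$ and proceed down the tree of histories. At the history $v_{<j}$, draw $(V_j(0,v),V_j(1,v))$ from its conditional law under $Q_v$, given $(z^0,z^1)$ and the pairs drawn at the earlier prefixes. This is well defined by (a), and the variables along $v$, together with $(z^0,z^1)$, have law $Q_v$. By (b) and induction on $j$, $V^t=z^t$. Constraint (c) now gives (2.1). ∎

This program can still be large, and it does not show what determines the bounds. We therefore give an explicit description. Let $r$ be the length of the first run of $a$. Define the *capacity* of a history $v$ of length $k$ by
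$$
c(v)=\min_{t\in\{0,1\}}\ \prod_{\substack{j\le k\\ j\le r\text{ or }a_j=t}}f_j^{a_j}(v_j\mid v),\qquad c(\emptyset)=1.
$$
For a law $\pi$ on histories of length $n$, write $\pi(v)$ for the probability of the prefix $v$. Let
$$
\mathcal F_a=\{\pi:\ \pi(v)\le c(v)\text{ for every history }v\}.
$$
This set contains $P_a$. For a threshold $y$, define recursively
$$
B_y(v)=\begin{cases}c(v)\,\mathbf 1\{v_n>y\},&v\text{ has length }n,\\[2pt]
\min\{c(v),\ \sum_uB_y(v,u)\},&\text{otherwise}.\end{cases}
$$
Put $B^+(a)=y_-+\int B_y(\emptyset)\,dy$. Define $B^-(a)$ by applying the same recursion to $-Y$ and changing the sign.

**Lemma 3.** *The largest and smallest outcome means over $\mathcal F_a$ are $B^+(a)$ and $B^-(a)$.*

*Proof.* Backward induction gives $\pi(Y>y)\le B_y(\emptyset)$ for $\pi\in\mathcal F_a$. For the converse we use the greedy algorithm of Edmonds (1970). Take the full histories in decreasing order of outcome, and give each the largest mass allowed by the capacities of its prefixes, itself included.

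Once those with $v_n>y$ have been processed, each of them has a saturated prefix. The total mass at that point is the sum of the capacities of the minimal saturated histories. By the recursion, this sum is at least $B_y(\emptyset)$. For $y<y_-$ we have $B_y(\emptyset)=1$, because $P_a\in\mathcal F_a$. The final allocation is therefore a probability law, and it attains every $B_y(\emptyset)$ simultaneously. The lower bound is symmetric. ∎

Suppose that $a$ has at least two switches, and label the treatments so that $a_1=1$. Let $w$ and $m$ denote values of the mediators in the first and second runs. Put
$$
\varepsilon_1=\max_wP_0(w),\qquad\varepsilon_2=\max_{w,m}\frac{P_1(w,m)}{P_1(w)},\qquad\gamma=(1-\varepsilon_1)(1-\varepsilon_2).
$$
If $f_1^0(u)+f_1^1(u)\le1$ for every $u$, replace $\varepsilon_1$ by zero. Positivity gives $\gamma>0$.

**Theorem 3.** *Under Assumption 1, with finite-valued variables, let $\mathcal I_a$ be the set of possible laws of $V^a$.*

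1. *$\mathcal I_a\subseteq\mathcal F_a$. If $a$ has at most one switch, both sets equal $\{P_a\}$.*
2. *If $a$ has at least two switches, then $\gamma\pi+(1-\gamma)P_a\in\mathcal I_a$ for every $\pi\in\mathcal F_a$.*

*In the second case, the sharp bounds $\theta^-(a)\le\theta^+(a)$ therefore satisfy*
$$
\gamma\,|B^\pm(a)-g(a)|\ \le\ |\theta^\pm(a)-g(a)|\ \le\ |B^\pm(a)-g(a)|.
$$

*Proof.* Take $a_1=1$. For $k\le r$, $\Pr(V^a_{\le k}=v)=c(v)$. For $k>r$, the event $\{V^a_{\le k}=v\}$ implies, for each $t$, that $V^1_{\le r}=v_{\le r}$ and that $V_j(t,v)=v_j$ whenever $r<j\le k$ and $a_j=t$. By (2.1), its probability is at most $c(v)$. With at most one switch, $c=P_a$ on full histories. This proves part 1.

For part 2, fix $\pi\in\mathcal F_a$ and let the second run end at $r'\le K$. At length $r'$ we have $c=P_a$, so $\pi(w,m)=P_a(w,m)$.

*Step 1: choosing where to alter the responses.* Begin with a base array of independent responses having the correct marginal laws. If $\varepsilon_1$ was replaced by zero, use Lemma 2 to couple $V_1(0)$ and $V_1(1)$ so that they always differ. The base array is compatible in either case.

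For each $(w,m)$, the event
$$
\{V^1_{\le r}=w,\ V^0_{\le r}\ne w,\ V^1_{\le r'}\ne(w,m)\}
$$
has probability at least $\gamma P_1(w)$. Use an independent coin to select a subevent $A_{wm}$ of probability exactly $\gamma P_1(w)$. On $A_{wm}$, we shall redraw the responses $V_j(a_j,v)$ with $j>r'$ and $v$ extending $(w,m)$. Neither natural path uses these responses, so both paths are unchanged.

*Step 2: redrawing.* For a history $v$ of length $k\ge r'$ extending $(w,m)$, define
$$
E_t(v)=\{V_j(t,v)=v_j\text{ whenever }r<j\le k,\ a_j=t\},\qquad
\sigma_t(v)=\prod_{r<j\le k,\ a_j=t}f_j^t(v_j\mid v).
$$
Put $E(v)=E_0(v)\cap E_1(v)$ and $\tilde\pi(v)=\pi(v)/P_1(w)$. The capacity constraints say that $\tilde\pi(v)\le\sigma_t(v)$ for both $t$.

Proceed in increasing order of $k$, with $t=a_{k+1}$. Using fresh randomness, give $V_{k+1}(t,v)$ the value $u$ with probability
$$
\begin{cases}
\tilde\pi(v,u)/\tilde\pi(v),&\text{on }E(v),\\[4pt]
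\dfrac{\sigma_t(v)f_{k+1}^t(u\mid v)-\tilde\pi(v,u)}{\sigma_t(v)-\tilde\pi(v)},&\text{on }E_t(v)\setminus E(v),\\[8pt]
f_{k+1}^t(u\mid v),&\text{off }E_t(v).
\end{cases} \tag{2.3}
$$
The second line is nonnegative by the capacity constraint at $(v,u)$, and each line sums to one. If a denominator vanishes, use the third line instead. Step 3 shows that the corresponding event is then null.

*Step 3: the law along a history.* Fix $(w,m)$. Let $\mathcal R$ be the set of responses $V_j(a_j,v)$ with $j>r$, as $v$ ranges over mediator histories extending $(w,m)$. Let $\mathcal H$ be generated by the coins and all base responses outside $\mathcal R$. Then $A_{wm}\in\mathcal H$.

We claim that on $A_{wm}$, conditionally on $\mathcal H$, the following hold for every $v$ of length $k\ge r'$ extending $(w,m)$:

- (i) The event $E(v)$ has probability $\tilde\pi(v)$.
- (ii) For each $t$, the responses $V_j(t,v)$ with $r<j\le k$ and $a_j=t$ are independent, with laws $f_j^t(\cdot\mid v)$.

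Both hold at $k=r'$, since $\pi(w,m)=P_a(w,m)$. Suppose they hold at $k$. The first line of (2.3) gives (i) at $k+1$.

For (ii), let $t=a_{k+1}$. The event $E_t(v)$ is a single atom of the vector in (ii), with probability $\sigma_t(v)$, and it contains $E(v)$. On this atom, the first two lines of (2.3) receive weights proportional to $\tilde\pi(v)$ and $\sigma_t(v)-\tilde\pi(v)$. They average to $f_{k+1}^t(\cdot\mid v)$. On every other atom the third line applies. This proves the claim.

*Step 4: compatibility.* Fix $t'$ and a mediator history $v$ extending $(w,m)$. We compare the law of
$$
\big(V^0,\ V^1,\ V_1(t',v),\dots,V_n(t',v)\big) \tag{2.4}
$$
in the base and altered arrays. Off $A_{wm}$, the two vectors coincide.

On $A_{wm}$, neither natural path uses a response in $\mathcal R$. Thus $\mathcal H$ determines all of (2.4), except the responses with $j>r$ and $a_j=t'$. By (ii), these have the same conditional product law in both arrays. Hence (2.4) has the same law in both arrays, and (2.1) is preserved.

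*Step 5: the law of $V^a$.* For a full history $v$ extending $(w,m)$,
$$
\{V^a=v\}=\{V^1_{\le r}=w\}\cap E(v).
$$
Given $\mathcal H$, the event $E(v)$ has probability $\tilde\pi(v)$ on $A_{wm}$ and $P_a(v)/P_1(w)$ off it. Therefore $\Pr(V^a=v)=\gamma\pi(v)+(1-\gamma)P_a(v)$. The final assertion follows from Lemma 3. ∎

The factor $\gamma$ involves only the first two runs, however many mediators and switches follow. If no conditional mediator probability exceeds $\epsilon\le1/2$, then $\gamma\ge1-\epsilon^{\,r'-r}$. Theorem 1 shows that $\gamma$ cannot be replaced by one in general.

Once the first run is fixed, the capacities use independence only within a single world. The remaining cross-world conditions can thus shorten these bounds by no more than the factor $\gamma$.

## 3. Extensions of the Proposed Bounds

One might hope that a moderate strengthening of Assumption 1 would recover the missing means. We examine this first for finite-valued mediators and then for continuous ones.

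### 3.1. Stronger cross-world assumptions

Say that there is *independence along* an assignment $b$ if $V_1(b_1,v),\dots,V_n(b_n,v)$ are mutually independent for every mediator history $v$. Together with Lemma 1, this implies $\theta(b)=g(b)$. We now grant it for every assignment but one.

Fix $a$. For a mediator history $v$ and a threshold $y$, put
$$
q_k=f_k^{a_k}(v_k\mid v)\quad(k\le K),\qquad q_n=\Pr(Y>y\mid T=a_n,V_{\le K}=v).
$$
Let $D^+$ and $D^-$ be the minima of
$$
\prod_{k\in O}(1-q_k)\prod_{k\notin O}q_k
$$
over the subsets $O\subseteq\{1,\dots,n\}$ of odd and even size, respectively.

**Theorem 4.** *Let the variables be finite-valued and let $a$ have at least two switches. Under Assumption 1 and independence along every $b\ne a$, the identified set of $\theta(a)$ is*
$$
\Big[\,g(a)-\sum_v\int D^-\,dy,\ \ g(a)+\sum_v\int D^+\,dy\,\Big].
$$

*Proof.* Let $I_k=\mathbf 1\{V_k(a_k,v)=v_k\}$ for $k\le K$, and let $I_n=\mathbf 1\{Y(a_n,v)>y\}$. Any $n-1$ of these indicators are independent, as is seen by changing the omitted coordinate of $a$.

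The difference between their joint law and the product law therefore sums to zero along each coordinate. It must equal $(-1)^{|O|}\delta$ for some $\delta$, where $O$ is the set of zero coordinates. Nonnegativity gives $-D^-\le\delta\le D^+$. Since $\theta(a)-g(a)=\sum_v\int\delta\,dy$, the bounds are valid.

For sharpness, take all responses other than the $Y(a_n,v)$ to be independent. Let $O_v=\{k\le K:I_k=0\}$, and let $\rho_v$ be its probability mass function. Let $\alpha$ and $\beta$ be the minima of $\rho_v$ over odd and even sets. Obtain $Y(a_n,v)$ from its quantile function at a variable with conditional density
$$
1+\lambda\,\frac{(-1)^{|O_v|}}{\rho_v(O_v)}\,h_{\alpha,\beta}(\xi),\qquad0\le\lambda\le1,
$$
given the other responses, conditionally independently over $v$. This function is nonnegative and has integral one.

Averaging over any one of $I_1,\dots,I_K$ removes the second term. If $b\ne a$ and $b_n=a_n$, then $b_k\ne a_k$ for some $k\le K$. Hence $Y(a_n,v)$ has its correct law given all the mediator responses $V_j(b_j,\cdot)$.

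This proves independence along every $b\neq a$, the case $b_n\ne a_n$ being immediate. It also proves (2.1), each instance of which involves an assignment with at most one switch. By Lemma 2,
$$
\delta=\lambda\min\{\alpha q_n,\beta(1-q_n)\}=\lambda D^+.
$$
Varying $\lambda$, and applying the same construction to $-Y$, gives the whole interval. ∎

**Corollary 5.** *Suppose that Assumption 1 holds with finite-valued variables. Suppose also that, in each treatment arm, the outcome is nonconstant given at least one mediator history.*

1. *A linear combination $\sum_a\kappa_a\theta(a)$ is identified if and only if $\kappa_a=0$ for every $a$ with at least two switches.*
2. *Exactly $2(K+1)$ of the nested means, and exactly two of the $(K+1)!$ sequential decompositions, are identified.*

*Proof.* Theorem 3 identifies the means with at most one switch. For any other $a$, positivity and nondegeneracy give $\sum_v\int D^+dy>0$. The construction in Theorem 4 changes $\theta(a)$ and leaves every other nested mean fixed. This proves part 1.

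There are $2+2K$ assignments with at most one switch. A decomposition is identified exactly when all its intermediate means are. Starting from zero, the inputs must then be changed either from first to last or from last to first. ∎

For $K\ge2$, the average of a mediator's contribution over all orders is therefore unidentified.

Theorem 4 also shows when the last assumption matters. Suppose that, given each history, each mediator has a value of probability at least $1-\epsilon>1/2$. Since $D^++D^-\le\prod_{k\le K}\min(q_k,1-q_k)$, the interval has length at most $(y_+-y_-)(2\epsilon)^K$.

In contrast, suppose that $Y$ is binary with conditional mean $\mu(v)$ in arm $a_n$, and that $q_k\le\min\{\mu(v),1-\mu(v)\}$ for all $v$ and $k\le K$. Then $D^+=P_a(v)\{1-\mu(v)\}$ and $D^-=P_a(v)\mu(v)$, so the interval is $[0,1]$.

### 3.2. Continuous mediators

The asymptotic theory of CIYZ concerns mediators with densities. In that setting, independence at each fixed history permits artificial counterexamples that alter a response at a single random point. We exclude these by working with structural models
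$$
V_k(t,v)=\phi_{k,t}(v_{<k},U_{k,t}),
$$
where the functions are measurable and the errors are finite-dimensional and jointly independent of $T$.

Say that the *errors are independent along* $b$ if $U_{1,b_1},\dots,U_{n,b_n}$ are mutually independent. If this holds for all $b$ with at most one switch, then part 2 of Assumption 1 holds. Let $F_k^t(\cdot\mid v)$ and $G^t(\cdot\mid v)$ be the observed conditional distribution functions of the mediators and the outcome. Define $P_a$ and $g(a)$ by composing these conditional laws.

**Theorem 6.** *Suppose that the mediators are real-valued and every $F_k^t(\cdot\mid v)$ is continuous. Suppose that the support of every $G^t(\cdot\mid v)$ has the same finite endpoints $y_-<y_+$. Let $\mathcal A$ be any set of assignments containing those with at most one switch, and choose arbitrary numbers $\tau_a\in(y_-,y_+)$ for $a\notin\mathcal A$. There is a structural model with the given observed law such that:*

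1. *for every $b\in\mathcal A$, the errors are independent along $b$ and $\theta(b)=g(b)$;*
2. *for every $a\notin\mathcal A$, $\theta(a)=\tau_a$.*

*Proof.* For $k\le K$, take the $U_{k,t}$ independent and uniform, and set $V_k(t,v)=(F_k^t)^{-1}(U_{k,t}\mid v)$. By continuity, $F_k^t(V_k(t,v)\mid v)=U_{k,t}$.

List the assignments outside $\mathcal A$ as $a^1,\dots,a^J$, and put $\mathcal J_t=\{i:a^i_n=t\}$. For a large integer $q$, let $d_i(u)$ be the $i$th base-$q$ digit of $u$ after the radix point. Define
$$
Z_i=\sum_{k\le K}d_i(U_{k,a^i_k})\pmod q.
$$
We use the following property:

(∗) For any assignment $b$, the $Z_i$ with $i\in\mathcal J_{b_n}$ and $a^i\ne b$ are independent, uniform, and jointly independent of $(U_{k,b_k})_{k\le K}$.

Indeed, for each such $i$ there is a $k\le K$ with $a^i_k\ne b_k$. The digit $d_i(U_{k,a^i_k})$ is independent of all other digits and enters no other $Z_{i'}$.

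Say that a mediator history $v$ *matches* $i$ if
$$
\sum_{k\le K}d_i\big(F_k^{a^i_k}(v_k\mid v)\big)=Z_i\pmod q.
$$
For fixed $v$, the matches are independent events of probability $1/q$. The mediator history of $V^{a^i}$, however, always matches $i$.

Let $\ell_1,\dots,\ell_J$ be densities on $(0,1)$ bounded by $1/\eta$, and take $q\ge1+J/\eta$. Define $Y(t,v)=(G^t)^{-1}(\xi\mid v)$. Here $\xi$ is obtained by a quantile transform from a new independent uniform variable $U'_t$, with the density

- $\ell_i$, if $i$ is the only index in $\mathcal J_t$ that $v$ matches;
- $1-(q-1)^{-1}\sum_{i\in\mathcal J_t}(\ell_i-1)$, if $v$ matches no index in $\mathcal J_t$;
- $1$, otherwise.

The second function is a density by the choice of $q$. Having no match is $q-1$ times as likely as having only a specified match. Thus $\xi$ is uniform for each fixed $v$, and $Y(t,v)$ has law $G^t(\cdot\mid v)$.

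The outcome error is $U_{n,t}=(U'_t,(Z_i)_{i\in\mathcal J_t})$. By (∗), the errors are independent along every $b\in\mathcal A$. Fubini's theorem then shows that $V^b$ has law $P_b$. This proves part 1 and, for constant $b$, gives the observed law.

Now take $a=a^i$ and $t=a_n$. By (∗), given the mediators of $V^a$, the index $i$ is their only match in $\mathcal J_t$ with probability $\omega=(1-1/q)^{|\mathcal J_t|-1}$. Hence
$$
\theta(a)=\omega\,\Lambda_a(\ell_i)+(1-\omega)g(a),\qquad
\Lambda_a(\ell)=\iint(G^t)^{-1}(\xi\mid v)\,\ell(\xi)\,d\xi\,P_a(dv).
$$
For the uniform densities on $(0,\eta)$ and $(1-\eta,1)$, dominated convergence shows that $\Lambda_a$ tends to $y_-$ and $y_+$ as $\eta\to0$.

Fix $\eta$ so that every $\tau_a$ lies strictly between its two values of $\Lambda_a$. For large $q$, so does $\{\tau_a-(1-\omega)g(a)\}/\omega$. A suitable mixture $\ell_i$ of the two densities then gives $\theta(a)=\tau_a$. ∎

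## 4. Illustrative Applications

We give two numerical examples and then consider the framing experiment discussed by CIYZ.

### 4.1. An additive outcome regression

Let $W$, $M$ and $Y$ be binary, with
$$
\Pr(W=1\mid T=t)=0.7+0.2t,\qquad\Pr(M=1\mid T=t,W)=0.3+0.3t,
$$
$$
\Pr(Y=1\mid T=1,W,M)=0.2+0.2W+0.3M.
$$
The effect through $M$ in the decomposition of CIYZ is $\theta(011)-\theta(001)=0.09$. The regression has no interaction, so the mediation formula also gives $0.09$ in the other order.

Theorem 1, however, gives $\theta(101)\in[0.303,0.593]$, while $\theta(111)=0.56$. The effect through $M$ in the other order thus has identified set $[-0.033,0.257]$, and its sign is undetermined. Granting independence along the other seven assignments narrows this set to $[0.03,0.14]$, by Theorem 4.

### 4.2. A sufficient-cause model

The failure also occurs with a monotone outcome and mediators that do not affect each other. Let $W$ and $M$ be binary vectors of length 1000, let $M(t,w)=M(t)$, and set $Y(1,w,m)=\max_jw_jm_jR_j$.

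Take the triples $(W_j(1),M_j(0),R_j)$ independent over $j$. Within a triple, let the components be pairwise independent with mean $0.1$. Take all other responses independently. By the first part of the proof of Theorem 4, the probability $s$ that all three components equal one can be any number in $[0,0.01]$.

The observed law does not depend on $s$, and the errors are independent along every assignment except $101$. Yet $\theta(101)=1-(1-s)^{1000}$ ranges from zero to more than $0.9999$. The mediation formula gives approximately $0.63$.

### 4.3. The framing experiment

CIYZ divide a joint indirect effect of $0.164$ into $0.115$ through perceived harm ($W$) and $0.049$ through anxiety ($M$). These estimands involve at most one switch and are identified. We have not reanalyzed the data. Under the conditions of Theorem 6, however, $\theta(101)$ can lie anywhere inside the outcome scale. The assumption then gives no assurance that anxiety has the smaller effect in the other order.

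The same holds for the entire indirect effect through anxiety, the quantity studied by Imai and Yamamoto (2013). It requires $\mathbb E[Y(1,W(1),M^0)]$, where $M^0=M(0,W(0))$. Let $F$ be the continuous distribution function of $M^0$, and repeat the proof of Theorem 6 with the single variable
$$
Z_1=d_1(U_{1,1})+d_1(F(M^0))\pmod q.
$$
This variable is independent of the mediator errors along each of $001$, $011$ and $111$. Declare a match when $d_1(F_1^1(w))+d_1(F(m))=Z_1$ modulo $q$. The pair $(W(1),M^0)$ always matches, so the required mean can take any value in $(y_-,y_+)$.

## 5. Concluding remarks

For finite-valued variables, under randomization, positivity and nondegeneracy, two-world sequential ignorability identifies the decomposition used by CIYZ and its mirror image, and no other sequential decomposition. Independence along other assignments cannot supply a missing mean. Under the conditions of Theorem 6, it does not even narrow the range of that mean. An analysis that reports or averages further decompositions should therefore state a stronger assumption or report bounds.

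Two questions remain open. For $K\ge3$, our general sharp bounds under Assumption 1 require a linear program, and the explicit recursion is guaranteed only up to the factor $\gamma$. We have also not studied inference for the bounds when the covariates are continuous.
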